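# Recurrent Approachability and its Application to Unattainable No-Regret Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized no-regret problems, such as reward-to-cost maximization and reward maximization under average-cost constraints, the best performance in hindsight defines a target set that satisfies Blackwell's dual condition but is not convex. This set is in general not approachable, and the response-based algorithm of Bernstein and Shimkin settles for its convex hull. We ask whether the original target can still be reached *infinitely often*. For two-dimensional payoffs it can. Exponential weights, applied to a slowly rotating combination of the two coordinates, returns to every monotone convex-valued goal, without knowing the goal. The accuracy of the returns obeys a sharp test. In the ratio problem and in the single-constraint problem, and for regular sequences $(\varepsilon_n)$, regret at most $\varepsilon_n$ infinitely often can be guaranteed in every game if and only if $\sum_n\varepsilon_n/n=\infty$. With two constraints, in contrast, the opponent can keep the agent at a fixed distance from the goal forever. We also characterize the cones of monotonicity for which recurrence always holds, and show that much higher accuracy is possible against oblivious opponents.

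## 1. Introduction

An agent plays a repeated matrix game against an arbitrary opponent, and each stage yields a vector of payoffs, say a reward and a cost. After $n$ stages, the agent compares its average payoff with the best it could have obtained had it known the empirical distribution of the opponent's actions in advance. For scalar payoffs the regret can be driven to zero (Hannan, 1957). For vector payoffs, "best" may mean the largest reward per unit cost, or the largest reward that meets a cost constraint. Each criterion defines a target set, and having no regret means approaching that set in the sense of Blackwell (1956).

Bernstein and Shimkin (2013) treat these problems in one framework. Their targets satisfy Blackwell's dual condition by construction, since every mixed action of the opponent has a satisfactory *response*. The targets are not convex, however, and their algorithm is only guaranteed to approach the convex hull. Some concession is unavoidable. Neither the best ratio in hindsight (Mannor and Shimkin, 2008) nor the best constrained reward (Mannor et al., 2009) is attainable in general, and for a single constraint the latter paper shows that the convex hull is the highest attainable target.

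Subsequent work has explored several concessions. One is to seek other attainable targets (Mannor et al., 2014; AmaniHamedani and Walton, 2026). Another is to accept a fraction of the benchmark (Immorlica et al., 2022; Castiglioni et al., 2022), or to compete only with strategies that spend evenly (Liakopoulos et al., 2019; Braverman et al., 2025). Opportunistic algorithms improve on the convex hull when the opponent's play happens to be restricted (Bernstein et al., 2014; Marinov et al., 2026). All these guarantees apply at a given horizon or at all late stages.

In this paper we keep the original benchmark and the arbitrary opponent, and make the concession in time. *Can the agent reach the original goal infinitely often?* In particular, can an agent that is free to choose when to stop do so with arbitrarily small regret? To our knowledge, this question has not been considered before.

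The answer depends on the number of objectives. With two objectives, a single strategy comes within $O(1/\ln N)$ of every monotone convex-valued goal in every late interval $[N,N^2]$ (Theorem 2). For the ratio and single-constraint problems we determine exactly which accuracies can be guaranteed (Theorems 9 and 10). For example, $1/(\ln n\,\ln\ln n)$ is possible, while $1/(\ln n\,(\ln\ln n)^2)$ is not. The constraint can be maintained throughout the play. No algorithm that attains the convex hull has this property in general, as the two guarantees are incompatible (Proposition 11). With two constraints, the agent may never come near the goal at all (Theorem 12).

Running a no-regret algorithm on a slowly varying Lagrangian is a familiar device, and our Lemma 4 is an estimate of the kind used by Braverman et al. (2025). Here the multiplier does not seek its correct value. It sweeps through all values, and a connectedness argument shows that the opponent cannot evade it. Letting the learner choose when it is evaluated has a precedent in selective prediction (Drucker, 2013; Qiao and Valiant, 2019), where logarithmic rates also arise.

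Section 2 reviews the model and defines recurrence. Section 3 presents and analyzes the basic algorithm. Section 4 interprets it as a pursuit strategy, and treats higher dimensions and oblivious opponents. Section 5 gives the sharp results for the ratio and constrained problems, and Section 6 concludes. The main lower-bound construction is in the Appendix.

## 2. Review of Generalized No-Regret Problems

We recall the framework of goal functions and two known results, and then state our objective.

### 2.1 Goal Functions

The agent and the opponent have finite action sets $\mathcal A$ and $\mathcal Z$, with $m=|\mathcal A|\ge2$. At stage $n$ the agent draws $a_n$ from $p_n\in\Delta(\mathcal A)$, and the opponent simultaneously chooses $z_n$. Both observe past actions and may randomize privately. The payoff $v(a,z)\in\mathbb R^K$ is extended bilinearly to mixed actions, and $\rho>0$ bounds the Euclidean distance between any two payoffs. Let $\bar q_n$ be the empirical distribution of $z_1,\dots,z_n$, and put

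$$\bar V_n=\frac1n\sum_{t\le n}v(a_t,z_t),\qquad \bar v_n=\frac1n\sum_{t\le n}v(p_t,z_t).$$

By Azuma's inequality and the Borel–Cantelli lemma,

$$\|\bar V_n-\bar v_n\|=O\big(\sqrt{\ln n/n}\big)\quad\text{a.s.}\tag{1}$$

A player *can ensure* an event if one of its strategies gives that event probability 1 against every strategy of the other player.

**Definition 1 (Goal Function).** A *goal function* assigns a set $V^*(q)\subset\mathbb R^K$ to each $q\in\Delta(\mathcal Z)$, so that the graph $S=\{(v,q):v\in V^*(q)\}$ is closed and each set

$$T(q)=V^*(q)\cap\{v(p,q):p\in\Delta(\mathcal A)\}$$

is nonempty. A mixed action $p$ with $v(p,q)\in V^*(q)$ is a *response* to $q$.

Nonemptiness of $T(q)$ is the dual condition. Write $d_n=\operatorname{dist}((\bar V_n,\bar q_n),S)$. The goal is *attainable* if the agent can ensure $d_n\to0$. In our two main examples $v=(u,c)$ consists of a reward and a cost, and $\bar V_n=(\bar U_n,\bar C_n)$.

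*Reward-to-cost maximization.* Here $c>0$ is scalar, and $\varphi^*(q)=\max_p u(p,q)/c(p,q)$ is a Lipschitz function. The goal is $V^*(q)=\{(u,c):u\ge\varphi^*(q)c\}$, and the regret is

$$L_n=\varphi^*(\bar q_n)-\bar U_n/\bar C_n .$$

*Constrained regret minimization.* Here $c$ may be a vector, and for each $q$ some $p$ satisfies $c(p,q)\le0$. Let $u^*(q)=\max\{u(p,q):c(p,q)\le0\}$. The goal is $V^*(q)=\{(u,c):u\ge u^*(q),\ c\le0\}$, and the regret is

$$L_n=\max\big\{u^*(\bar q_n)-\bar U_n,\ \max_i\bar C^i_n\big\}.$$

This graph is closed when $u^*$ is continuous. Our positive result for this problem, Theorem 10(i), does not require continuity.

### 2.2 Exponential Weights and Response-Based Tracking

**Theorem 1.**

(i) (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3.) *Let the gains $g_t\in\mathbb R^{\mathcal A}$ satisfy $\max_ag_t(a)-\min_ag_t(a)\le\rho$. The exponential weights*

$$p_t(a)\propto\exp\Big(\rho^{-1}\sqrt{8\ln m/t}\,\sum_{k<t}g_k(a)\Big)$$

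*satisfy $\frac1n\sum_{t\le n}(p-p_t)\cdot g_t\le h_n$ for all $p$ and $n$, where $h_n=2\rho\sqrt{\ln m/n}$.*

(ii) (Bernstein and Shimkin, 2013, Section 3.) *Let $r$ be a vector payoff whose range has diameter $\rho_r$, and put $\Lambda_n=\sum_{t\le n}\big(r(p_t^*,q_t^*)-r(p_t,z_t)\big)$. Suppose that each $(p_n,q_n^*)$ is a saddle point of $\Lambda_{n-1}\cdot r$, with the agent maximizing. Then $\|\Lambda_n\|\le\rho_r\sqrt n$, however the $p_t^*$ and $z_t$ are chosen.*

### 2.3 Recurrence

**Definition 2.** A goal function is *recurrent* if the agent can ensure $\liminf_n d_n=0$. It is *excludable* if the opponent can ensure $\liminf_n d_n\ge\alpha$ for some $\alpha>0$.

To measure accuracy we use a *tolerance*, by which we mean a positive non-increasing sequence $(\varepsilon_n)$ such that $n^{1/4}\varepsilon_n$ is non-decreasing. Both $h_n$ and the error in (1) are then $o(\varepsilon_n)$. Moreover,

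$$\sum_{t\le n}\varepsilon_t\le\varepsilon_n\sum_{t\le n}(n/t)^{1/4}\le\tfrac43n\varepsilon_n,\qquad \varepsilon_n-\varepsilon_{n+1}=O(1/n).\tag{2}$$

## 3. Recurrence by Slow Rotation

This section concerns goal functions of the following type.

**Assumption 1.** *$K=2$, each $V^*(q)$ is convex, and there is a unit vector $\nu$ such that $V^*(q)+\mathbb R_+\nu\subset V^*(q)$ for all $q$.*

Only the sections of $S$ are required to be convex. The ratio and single-constraint goals have this form, with $\nu$ the direction of increasing reward. So does the goal defined by a global cost function (Even-Dar et al., 2009) of two variables that is continuous, quasi-convex, and monotone in one variable. Interval-valued goals for a scalar payoff are covered by adding a dummy coordinate.

The idea is as follows. Having no regret in a direction $\lambda$ places the average payoff at or beyond the corresponding supporting line of the polygon $\{v(p,\bar q_n):p\in\Delta(\mathcal A)\}$. If $\lambda$ turns slowly, the average payoff travels around the polygon. It must then cross the ray that leaves a point of $T(\bar q_n)$ in the direction $\nu$, and this ray lies in the goal. Write $\lambda(\theta)=(\cos\theta,\sin\theta)$.

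> **Algorithm 1: Rotating Exponential Weights**
>
> **Input:** A tolerance $(\varepsilon_n)$.
>
> **Initialization:** $\theta_1=0$.
>
> **At stage $n=1,2,\dots$:**
> 1. Draw $a_n$ from the exponential weights $p_n$, and observe $z_n$.
> 2. Record the gains $g_n(a)=\lambda(\theta_n)\cdot v(a,z_n)$.
> 3. Set $\theta_{n+1}=\theta_n+\varepsilon_n/(2\rho n)$.

**Theorem 2.** *Suppose that the agent uses Algorithm 1. There is $N_0$, depending only on $m$, $\rho$ and $(\varepsilon_n)$, with the following property. For every goal function that satisfies Assumption 1, every sequence $(z_n)$, and all $N'>N\ge N_0$ with*

$$\sum_{n=N}^{N'-1}\frac{\varepsilon_n}{n}\ge6\pi\rho,$$

*some $n\in[N,N']$ satisfies $\operatorname{dist}((\bar v_n,\bar q_n),S)\le\frac56\varepsilon_n$. In particular, if $\sum_n\varepsilon_n/n=\infty$, the algorithm ensures that $d_n\le\varepsilon_n$ infinitely often.*

For example, with $\varepsilon_n=28\rho/\max\{4,\ln n\}$ every late interval $[N,N^2]$ contains such a stage. The algorithm takes $O(m)$ operations per stage. It does not depend on the goal function, so one play serves all goals simultaneously.

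The geometric part of the proof is the next proposition. Choose coordinates so that $\nu=(1,0)$. For $w\in\mathbb R^2$, define

$$\operatorname{side}(w,q)=\begin{cases}+1&\text{if }w_2>x_2\text{ for all }x\in T(q),\\-1&\text{if }w_2<x_2\text{ for all }x\in T(q),\\0&\text{otherwise.}\end{cases}$$

Say that $(w,q)$ is *ahead at angle $\theta$* if $\lambda(\theta)\cdot w>\lambda(\theta)\cdot v(p,q)$ for all $p$.

**Proposition 3.** *Let Assumption 1 hold.*

(i) *On a continuous path along which the side is never $0$, the side is constant.*

(ii) *If $(w,q)$ is ahead at angle $\pm\pi/2$, its side is $\pm1$.*

(iii) *If $(w,q)$ is ahead at some angle in $[-\pi/2,\pi/2]$ and has side $0$, then $(w,q)\in S$.*

We also need to bound the cost of changing direction. We allow the algorithm to be restarted, for use in Section 5.

**Lemma 4.** *Suppose that exponential weights is started after stage $N\ge0$, with gains $\lambda_t\cdot v(a,z_t)$, where $\|\lambda_t\|\le1$ and $\|\lambda_{t+1}-\lambda_t\|\le\varepsilon_t/(2\rho t)$ for $t>N$. Then for all $n>N$ and all $p$,*

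$$\lambda_n\cdot\big(v(p,\bar q_n)-\bar v_n\big)\le\tfrac23\varepsilon_n+h_n+\rho N/n .$$

**Proof.** Let $R_t=v(p,z_t)-v(p_t,z_t)$, so that $\|R_t\|\le\rho$. Then

$$\sum_{t\le n}\lambda_n\cdot R_t\le\rho N+\sum_{t=N+1}^n\lambda_t\cdot R_t+\rho\sum_{t=N+1}^n\|\lambda_n-\lambda_t\| .$$

The middle term is at most $nh_n$ by Theorem 1(i). The last term is at most $\rho\sum_{N<t<n}t\|\lambda_{t+1}-\lambda_t\|\le\frac23n\varepsilon_n$ by (2). ∎

**Proof of Proposition 3.** The graph of $T$ is compact. Hence the set of pairs $(w,q)$ with $x_2\ge w_2$ for some $x\in T(q)$ is closed. Its complement $\{\operatorname{side}=+1\}$ is therefore open, and similarly so is $\{\operatorname{side}=-1\}$. This gives (i).

If $(w,q)$ is ahead at angle $\theta$, then $\lambda(\theta)\cdot(w-x)>0$ for all $x\in T(q)$, which gives (ii). If the side is $0$, the convex set $T(q)$ contains a point $x$ with $x_2=w_2$. Then $(w_1-x_1)\cos\theta>0$. Since $\cos\theta\ge0$, we obtain $w\in x+\mathbb R_+\nu\subset V^*(q)$. ∎

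**Proof of Theorem 2.** Rotating the coordinates so that $\nu=(1,0)$ only adds a constant to all the angles. Extend $\theta_n,\varepsilon_n,\bar v_n,\bar q_n$ to real times $\tau$ by linear interpolation. Each of them changes by $O(1/n)$ per stage. Lemma 4, without a restart, therefore gives

$$\lambda(\theta_\tau)\cdot\big(v(p,\bar q_\tau)-\bar v_\tau\big)<\tfrac34\varepsilon_\tau$$

for all $p$ and all $\tau\ge N_0$, if $N_0$ is large enough. Thus, with $w_\tau=\bar v_\tau+\frac34\varepsilon_\tau\lambda(\theta_\tau)$, the pair $(w_\tau,\bar q_\tau)$ is ahead at angle $\theta_\tau$.

The angle increases by at least $3\pi$ on $[N,N']$. On some subinterval it therefore runs from $-\pi/2$ to $\pi/2$ modulo $2\pi$. By Proposition 3, the side starts at $-1$, ends at $+1$, and vanishes at some time $\tau$, at which $(w_\tau,\bar q_\tau)\in S$. For $n=\lfloor\tau\rfloor$, the distance from $(\bar v_n,\bar q_n)$ to $S$ is at most $\frac34\varepsilon_n+O(1/n)\le\frac56\varepsilon_n$. The last claim follows from (1). ∎

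## 4. Interpretation and Extensions

We first describe the problem as a pursuit game. We then examine the roles of the dimension and of the opponent's adaptivity.

### 4.1 A Pursuit Interpretation

On the time scale $\ln n$, the opponent moves $\bar q_n$, and with it the goal, at a speed of order one. The agent turns its direction at a speed of order $\varepsilon_n$. A slow pursuer can corner a fast evader on an interval, but given a second dimension the evader can walk around it.

Evasion is easiest to describe in the *sequential game*, in which the opponent sees $p_t$ before choosing $q_t\in\Delta(\mathcal Z)$. In that game, bars denote averages of the deterministic quantities $v(p_t,q_t)$, $p_t$ and $q_t$. The response-based algorithm, used by the opponent, transfers any such rule to the original game.

**Lemma 5.** *For every rule of the opponent in the sequential game, the opponent can ensure in the original game that*

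$$(\bar V_n,\bar q_n)=\frac1n\sum_{t\le n}\big(v(\hat p_t,\hat q_t),\hat q_t\big)+O\big(\sqrt{\ln n/n}\big)$$

*for some sequence $(\hat p_t,\hat q_t)$ that obeys the rule.*

**Proof.** Apply Theorem 1(ii), with the players exchanged, to $r(p,q)=(v(p,q),q)$. The saddle point at stage $t$ supplies the opponent's actual mixed action $q'_t$ and a fictitious action $\hat p_t$ of the agent. The opponent then chooses $\hat q_t$ by the rule. The averages of $r(\hat p_t,\hat q_t)$ and $r(a_t,q'_t)$ differ by $O(n^{-1/2})$. Finally, $r(a_t,z_t)-r(a_t,q'_t)$ is a bounded martingale difference, which is handled as in (1). ∎

Lower bounds on Lipschitz functions of $(\bar V_n,\bar q_n)$ may therefore be proved in the sequential game. In all our evasion games, $\mathcal Z$ is the vertex set of a box and the payoff is affine on that box. We identify a mixed action with its mean, so that the opponent may choose any point of the box.

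### 4.2 Payoffs of Higher Dimension

Let $D\subset\mathbb R^K$ be a closed convex cone, with $K\ge2$. Call a goal function *$D$-monotone* if each $V^*(q)$ is convex and $V^*(q)+D\subset V^*(q)$. Up to irrelevant coordinates, Assumption 1 describes the only case in which monotonicity guarantees recurrence.

**Theorem 6.** *Suppose that $D$ contains half of a hyperplane, that is, a set $E+\mathbb R_+\nu$ where $E$ is a subspace of dimension $K-2$ and $\nu\notin E$. Then every $D$-monotone goal function, in every game, is recurrent. For any other $D$, there is a game with an excludable $D$-monotone goal function.*

**Proof.** In the first case, each $V^*(q)$ is invariant under translation by $E$. Projecting payoffs and goals onto the plane $E^\perp$ leaves $d_n$ unchanged, and Theorem 2 applies.

In the second case, the dual cone $D^*=\{\lambda:\lambda\cdot x\ge0\ \text{for all }x\in D\}$ lies in no two-dimensional half-plane, since $D=D^{**}$. Hence $D^*$ either contains three linearly independent vectors $\lambda_0,\lambda_1,\lambda_2$, or is a plane. If it is a plane, take a basis $\lambda_1,\lambda_2$ and set $\lambda_0=-\lambda_1-\lambda_2$. Either way, there are vectors $v_0,v_1,v_2$ with $\lambda_i\cdot v_a=\mathbb I\{i=a\}-\frac13$.

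Let $\mathcal A=\{0,1,2\}$, let the opponent choose $b\in[-11,11]^2$, and set $v(a,b)=v_a$. For $i=1,2$, let $\pi_i(b)$ be the point of $[0,\frac12]$ nearest to $b^i$, and put $\pi_0=1-\pi_1-\pi_2$. Define

$$G(v,b)=\max_{i=0,1,2}\big(\pi_i(b)-\tfrac13-\lambda_i\cdot v\big),\qquad V^*(b)=\{v:G(v,b)\le0\}.$$

This goal function is $D$-monotone, with response $\pi(b)$.

In the sequential game, let $b_1=0$, $n_0=1$ and $n_{j+1}=\lceil1.05\,n_j\rceil$. In phase $j$, which is the interval $(n_j,n_{j+1}]$, let $i\in\{1,2\}$ have the parity of $j$. The opponent brings $\bar b^i$ to $0$ if $\bar p_{n_j}(i)\ge\frac14$, and to $\frac12$ otherwise. This is possible because $n_{j+1}/(n_{j+1}-n_j)\le21$. The average of the other coordinate is held fixed.

For $n$ in phase $j+1$ and $j$ large, we have $|\bar p_n(i)-\bar p_{n_j}(i)|\le1-n_j/n_{j+2}\le\frac18$. Hence $|\bar p_n(i)-\pi_i(\bar b_n)|\ge\frac18$. Since $\bar p_n$ and $\pi(\bar b_n)$ are probability vectors,

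$$G(\bar v_n,\bar b_n)=\max_a\big(\pi_a(\bar b_n)-\bar p_n(a)\big)\ge\tfrac1{16}.$$

As $G$ is Lipschitz, Lemma 5 gives excludability. ∎

### 4.3 Oblivious Opponents

An opponent is *oblivious* if its sequence $(z_n)$ is fixed in advance. Against such an opponent the dual condition alone implies recurrence. In two dimensions, the sweep can moreover be replaced by a bisection.

**Theorem 7.** *For each of the following statements, the agent has a strategy under which it holds almost surely against every oblivious opponent.*

(i) *For an arbitrary goal function, in any dimension, $\liminf_nd_n=0$.*

(ii) *Under Assumption 1, $d_n\le\exp\big(-\frac12(\ln n)^{1/3}\big)$ infinitely often.*

**Proof.** (i) On the block $((k-1)!,k!]$, play a mixed action $p^k$ drawn uniformly and independently from $\Delta(\mathcal A)$. Then $\bar v_{k!}=v(p^k,\bar q_{k!})+O(1/k)$. Fix a response to each of the nonrandom points $\bar q_{k!}$. For every $\alpha>0$, the events that $p^k$ lies within $\alpha$ of this response are independent, with probabilities bounded away from zero. Infinitely many of them therefore occur.

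(ii) Let $\nu=(1,0)$. After stage 1, the agent runs consecutive trials $l=1,2,\dots$. In trial $l$, put $M=2^l$ and $J=2l+1$. Let $n_0$ be the stage preceding the trial, and let $n_j=n_0M^j$. The trial ends at $n_J$. Since $\log_2n_J=\sum_{i\le l}i(2i+1)\sim\frac23l^3$, for large $l$ we have $n_0\ge M^3$ and $\ln n_J\le l^3$.

For each of $M+1$ equally spaced angles $\theta$ from $-\pi/2$ to $\pi/2$, simulate exponential weights from stage 1 with the fixed direction $\lambda(\theta)$. Denote its mixed actions by $p_t^\theta$, and interpolate linearly between these angles. Let $\bar v^\theta_\tau$ be the corresponding average payoffs, interpolated also in time. They depend only on $(z_t)$. For large $l$, all $p$ and all $\tau\ge n_0$,

$$\lambda(\theta)\cdot\big(v(p,\bar q_\tau)-\bar v_\tau^\theta\big)\le h_{n_0}+\pi\rho/M<4\rho/M .$$

Thus $\big(\bar v^\theta_\tau+4\rho\lambda(\theta)/M,\ \bar q_\tau\big)$ is ahead at angle $\theta$. Denote its side by $s(\theta,\tau)$.

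Starting from $I_0=[-\pi/2,\pi/2]$, let $\theta^j$ be the midpoint of $I_{j-1}$. Let $I_j$ be the upper half of $I_{j-1}$ if $s(\theta^j,n_j)=-1$, and the lower half otherwise. Note that $\theta^j$ is known at stage $n_{j-1}$. Call $j\le J$ *successful* if $s(\theta,\tau)=0$ for some $\tau\in[n_j,n_J]$ and some $\theta\in I_0$ with $|\theta-\theta^j|\le\pi/M^2$.

Some index is successful. Indeed, if no $j\le2l$ is, then each $s(\theta^j,\cdot)$ with $j\le 2l$ is a nonzero constant on $[n_j,n_J]$, by Proposition 3(i). At time $n_J$ the lower and upper endpoints of $I_{2l}$ then have sides $-1$ and $+1$. This interval has length $\pi/M^2$, so $J$ is successful.

The agent draws $j$ uniformly from $\{1,\dots,J\}$ and plays $p_t^{\theta^j}$ for $n_{j-1}<t\le n_J$. Earlier in the trial it plays arbitrarily. If $j$ is successful, with witnesses $\theta$ and $\tau$, then

$$\|\bar v_\tau-\bar v_\tau^{\theta^j}\|\le\rho/M,\qquad\|\bar v_\tau^{\theta^j}-\bar v_\tau^\theta\|\le\rho/M .$$

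By Proposition 3(iii), $(\bar v_\tau,\bar q_\tau)$ lies within $6\rho/M$ of $S$.

The successful indices are nonrandom, the draws are independent, and $\sum_l1/(2l+1)=\infty$. Hence infinitely many trials succeed. Since $1/M\le2^{-(\ln n)^{1/3}}$ throughout a late trial, the claim follows from (1). ∎

## 5. Sharp Results for Generalized No-Regret Problems

We return to arbitrary opponents, and show that the divergence condition of Theorem 2 is necessary in both of our main problems. We first describe a construction common to the two, and then specialize it.

Let $B=160$, $\eta=1/(200B)$ and $\mathcal A=\mathbb Z_{8B}\cup\{\circ\}$. The opponent chooses a *position* $x(a)\in[-4B,4B]$ for each $a\ne\circ$, a *height* $y(a)\in[-\eta,\eta]$ for each $a$, and a number $b\in[-3B,3B]$. We fix $x(\circ)=-4B$. In the sequential game, put

$$\bar x_n=\frac1n\sum_{t\le n}p_t\cdot x_t,\qquad\bar x_n(p)=\frac1n\sum_{t\le n}p\cdot x_t,$$

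and define $\bar y_n$ and $\bar y_n(p)$ likewise.

The opponent also maintains a sign $s_t\in\{\pm1\}$, which indicates on which side of the agent it wishes to keep the goal. Stage $j$ is a *turn* if $s_{j+1}\ne s_j$. The next result says that after each turn the agent falls short of a fixed mixed action for a while. During that time the goal can slip past it.

**Proposition 8.** *Let $(\gamma_n)$ be positive and non-increasing, with $\sum_n\gamma_n/n<\infty$. The opponent can choose $x_t,y_t,s_t$ as functions of $p_1,\dots,p_{t-1}$ so that the following hold for all large $n$.*

(i) *$s_n\bar x_n\le B/2+17$. If $n$ is a turn, then $|\bar x_n|\le B/2+17$.*

(ii) *For each $\xi$ with $|\xi|\le B+1$, some $p$ satisfies $\bar x_n(p)=\xi$.*

(iii) *If $|\bar x_n|\le B+1$ and $[n/2,n]$ contains a turn, then some $p$ satisfies $\bar x_n(p)=\bar x_n$ and $\bar y_n(p)\ge\bar y_n+\gamma_n$.*

The proof is in the Appendix. The goal is moved by means of $b$. Given a level $H\in\{1,B\}$, the opponent chooses $b_t$ so that $\bar b_t$ is as close as possible to $s_tH$. Then $|\bar b_t|\le H$ for all $t$, and

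$$s_t=s\ \text{ for }k<t\le n\quad\text{and}\quad\frac{n-k}{n}\ge\frac{2H}{3B+H}\qquad\Longrightarrow\qquad\bar b_n=sH.\tag{3}$$

Indeed, once the level $sH$ is reached it is kept. If it were never reached, then $b_t=3Bs$ on $(k,n]$, which gives $s\bar b_n\ge-H+(3B+H)(n-k)/n\ge H$, a contradiction.

### 5.1 Reward-to-Cost Maximization

**Theorem 9.** *Let $(\varepsilon_n)$ be a tolerance.*

(i) *If $\sum_n\varepsilon_n/n=\infty$, then in every reward-to-cost game the agent can ensure $L_n\le\varepsilon_n$ infinitely often.*

(ii) *There is a fixed reward-to-cost game in which, whenever $\sum_n\varepsilon_n/n<\infty$, the opponent can ensure $L_n>\varepsilon_n$ for all large $n$.*

**Proof.** (i) The function $\varphi^*(q)c-u$ is Lipschitz on bounded sets and nonpositive on $S$, and the costs are bounded away from zero. Hence $L_n\le Cd_n$ for a constant $C>0$ that depends on the game. Apply Theorem 2 with the tolerance $\varepsilon_n/C$.

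(ii) In the game above, set

$$u=y(a)-b,\qquad c=5B+x(a)\in[B,9B].$$

Use Proposition 8 with $\gamma_n=20B\varepsilon_n$, and take $H=1$. By Lemma 5, it suffices to show that $L_n\ge2\varepsilon_n$ for large $n$ in the sequential game.

Suppose that $[0.99n,n]$ contains a turn. Proposition 8(i) gives $|\bar x_n|\le B/2+17+0.08B\le B+1$. Part (iii) then supplies a mixed action with the same cost as the agent and a reward larger by at least $\gamma_n$. Thus $L_n\ge\gamma_n/(9B)\ge2\varepsilon_n$.

Otherwise $\bar b_n=s_n$ by (3). By part (ii), some $p$ has $\bar x_n(p)=s_nB$. By part (i), its cost $c'=c(p,\bar q_n)$ satisfies $s_n(c'-\bar c_n)\ge1$. Therefore

$$L_n\ge\frac{-s_n-\eta}{c'}-\frac{-s_n+\eta}{\bar c_n}\ge\frac{s_n(c'-\bar c_n)}{c'\bar c_n}-\frac{2\eta}{B}\ge\frac1{81B^2}-\frac1{100B^2}.$$

This positive constant exceeds $2\varepsilon_n$ for large $n$, since $\varepsilon_n\to0$. ∎

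The accuracy in Theorem 7(ii) lies on the convergent side of this test. Oblivious opponents are therefore strictly weaker here.

### 5.2 A Single Constraint

Algorithm 1 may violate the constraint between its visits to the goal. To prevent this, we start each sweep from pure cost minimization and end it as soon as the constraint becomes active.

**Theorem 10.** *Let $(\varepsilon_n)$ be a tolerance.*

(i) *If $\sum_n\varepsilon_n/n=\infty$, then in every game with a single constraint the agent can ensure that*

$$\bar C_n\le\varepsilon_n\ \text{ for all large }n,\qquad\bar U_n\ge u^*(\bar q_n)-\varepsilon_n\ \text{ infinitely often.}$$

(ii) *There is a fixed game with a single constraint in which, whenever $\sum_n\varepsilon_n/n<\infty$, the opponent can ensure $L_n>\varepsilon_n$ for all large $n$.*

Part (ii) applies even to an agent that is willing to violate the constraint between visits.

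**Proof.** (i) After two arbitrary stages, the agent plays in epochs. In an epoch that begins after stage $N$, it restarts exponential weights with $\lambda_t=(\mu_t,\mu_t-1)$. Here $\mu_t=0$ for $t\le N^2$, and

$$\mu_{t+1}=\min\{1,\ \mu_t+\varepsilon_t/(3\rho t)\},\qquad t\ge N^2.$$

The epoch ends at the first $n>N^2$ with $\bar c_n\ge\frac34\varepsilon_n$ or $\mu_n=1$. Every epoch ends, because the series diverges.

Let $n$ be the last stage of a late epoch. Apply Lemma 4 to a response $p$ to $\bar q_n$. Since $c(p,\bar q_n)\le0$ and $N/n\le n^{-1/2}$, we obtain

$$\mu_n\big(u^*(\bar q_n)-\bar u_n\big)+(1-\mu_n)\bar c_n\le\tfrac34\varepsilon_n .$$

The stopping rule gives $(1-\mu_n)\bar c_n\ge\frac34(1-\mu_n)\varepsilon_n$, and $\mu_n>0$. Hence $u^*(\bar q_n)-\bar u_n\le\frac34\varepsilon_n$.

We turn to the constraint. By feasibility, on any interval of stages some fixed action has nonpositive total cost. Theorem 1(i) therefore gives

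$$n\bar c_n\le N\bar c_N+nh_n,\qquad N<n\le N^2.\tag{4}$$

At $n=N^2$ this yields $\bar c_n\le O(n^{-1/2})$, which is below $\frac34\varepsilon_n$ in a late epoch. From then until the end of the epoch, the stopping rule gives $\bar c_n\le\frac34\varepsilon_n+O(1/n)$. In particular, every late epoch begins with $N\bar c_N\le\frac34N\varepsilon_N+O(1)$. Since $n\varepsilon_n$ is non-decreasing, (4) now gives $\bar c_n\le\frac34\varepsilon_n+O(n^{-1/2})$ on $(N,N^2]$ as well. Both claims follow from (1).

(ii) In the game of Proposition 8, set

$$u=x(a)+y(a),\qquad c=x(a)-b .$$

The action $\circ$ always has cost at most $-B$. If $c(p,q)\le\alpha$ with $\alpha\in[0,1]$, then mixing $p$ with weight $\alpha$ on $\circ$ gives a feasible action, so that

$$u^*(q)\ge u(p,q)-9B\alpha.\tag{5}$$

Applying (5) to the response to a nearby $q'$ shows that $u^*$ is Lipschitz. Take $\gamma_n=20B\varepsilon_n$ and $H=B$. By Lemma 5, it suffices to rule out $L_n\le2\varepsilon_n$ for large $n$ in the sequential game.

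Suppose that $L_n\le2\varepsilon_n$. Then $\bar x_n\le\bar b_n+2\varepsilon_n$. Proposition 8(ii), with $\xi=\bar b_n$, gives $u^*(\bar q_n)\ge\bar b_n-\eta$, while $\bar u_n\le\bar x_n+\eta$. Consequently $|\bar x_n-\bar b_n|\le2\eta+2\varepsilon_n\le1$, and so $|\bar x_n|\le B+1$.

The interval $[n/2,n]$ must contain a turn. Otherwise (3) would give $s_n\bar x_n\ge B-1$, contrary to Proposition 8(i). Part (iii) thus supplies $p$ with $c(p,\bar q_n)=\bar c_n\le2\varepsilon_n$ and $u(p,\bar q_n)\ge\bar u_n+\gamma_n$. By (5), $L_n\ge\gamma_n-18B\varepsilon_n>2\varepsilon_n$, a contradiction. ∎

One might hope to attain the convex hull of the goal and also visit the goal itself. This is impossible, even against an oblivious opponent. Let $\operatorname{conv}(u^*)$ denote the lower convex hull of $u^*$.

**Proposition 11.** *There are a $2\times2$ game with one constraint and a sequence $(z_n)$ such that every play satisfying*

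$$\bar C_n\le o(1),\qquad\bar U_n\ge\operatorname{conv}(u^*)(\bar q_n)-o(1)$$

*has $\liminf_nL_n\ge2/9$.*

**Proof.** Let $\mathcal A=\{0,1\}$, $\mathcal Z=\{1,2\}$, $u(a,z)=az$ and $c(a,z)=a-\mathbb I\{z=1\}$. Writing $q$ for the probability of $z=1$, we have $u^*(q)=q(2-q)$ and $\operatorname{conv}(u^*)(q)=q$. Let $z_t=1$ on the intervals $(4^k,2\cdot4^k]$, and $z_t=2$ elsewhere. All limit points of $\bar q_n$ lie in $[\frac13,\frac23]$.

Let $Y_n$ and $W_n$ count the stages up to $n$ at which $(a_t,z_t)$ equals $(0,1)$ and $(1,2)$, respectively. Then $n\bar C_n=W_n-Y_n$ and $n\bar U_n=n\bar q_n-Y_n+2W_n$. The hypotheses therefore read $W_n\le Y_n+o(n)$ and $Y_n\le2W_n+o(n)$. Since $Y$ is constant while $z=2$ and $W$ is constant while $z=1$,

$$W_{4^{k+1}}\le Y_{2\cdot4^k}+o(4^k)\le2W_{4^k}+o(4^k).$$

It follows that $W_n=o(n)$ and $Y_n=o(n)$. Hence $u^*(\bar q_n)-\bar U_n=\bar q_n(1-\bar q_n)+o(1)$. ∎

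### 5.3 Two Constraints

With two constraints the opponent can move one budget while holding the other away from the agent's spending. The following example interleaves two copies of the spend-or-save dilemma that underlies the lower bounds of Mannor et al. (2009) and Immorlica et al. (2022).

**Theorem 12.** *There is a game with three actions for the agent and two constraints in which the opponent can ensure $\liminf_nL_n\ge10^{-4}$. Its goal function is excludable.*

**Proof.** Let $\mathcal A=\{0,1,2\}$ and write $x=(p(1),p(2))$. The opponent chooses prices $y\in[1,2]^2$ and budgets $b\in[0,\frac12]^2$. Set $u=y\cdot x$ and $c=x-b$. Then $u^*=y\cdot b$ is Lipschitz, so by Lemma 5 we may work in the sequential game.

The opponent sets $y_t=(2,2)-x_t$ and $b_1=0$. In the phase $(4^j,4^{j+1}]$, let $i\in\{1,2\}$ have the parity of $j$. The opponent plays $b_t^i=0$ if $\bar x^i_{4^j}\ge\frac14$, and $b^i_t=\frac12$ otherwise. The average of the other budget is held fixed. For every $n$ in the next phase we then have

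$$|\bar b_n^i-\bar x^i_{4^j}|\ge\tfrac18 .\tag{6}$$

Let $Q_n=\frac1n\sum_{t\le n}\|x_t-\bar x_n\|^2$. The choice of prices gives

$$u^*(\bar q_n)-\bar u_n=\bar y_n\cdot(\bar b_n-\bar x_n)+Q_n .$$

Suppose that $L_n\le\alpha$, where $\alpha=10^{-4}$. Each of the two terms of the inner product is then at least $-2\alpha$. It follows that $Q_n\le5\alpha$ and $|\bar b_n^i-\bar x_n^i|\le3\alpha$. On the other hand, (6) and Jensen's inequality over the first $4^j$ stages give

$$Q_n\ge\frac{4^j}{n}\big(\bar x^i_{4^j}-\bar x^i_n\big)^2\ge\frac1{16}\Big(\frac18-3\alpha\Big)^2>5\alpha .$$

Thus $L_n>\alpha$ for all $n>4$. Excludability follows because the regret is a Lipschitz function that is nonpositive on $S$. ∎

## 6. Conclusion

We have shown that the unattainability of generalized no-regret goals takes two different forms. With two objectives, the opponent can delay the agent's arrival at a monotone convex-valued goal but cannot prevent it, and the series $\sum_n\varepsilon_n/n$ determines the accuracy that can be guaranteed. With three objectives, the opponent may prevent it altogether. The guaranteed visits are sparse, and the lower bounds show that high accuracy requires this. An agent must also choose, in general, between visiting the goal and attaining its convex hull.

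Two quantitative questions remain. Our lower-bound game has 1281 actions for the agent, and we do not know the smallest number for which the test is sharp. We also have no lower bound that matches the accuracy obtained against oblivious opponents in Theorem 7(ii).

## Appendix A

We prove Proposition 8. The opponent places the actions at the integer points of a very flat concave parabola, inside a moving window. An action that leaves the window at one end re-enters at the other, so the actions near the middle have been at rest for a long time. To cause a turn, the agent must outrun the window. Its past positions then have a large variance, and concavity converts this variance into a loss of height.

**Preliminaries.** For a nonnegative non-decreasing function $\psi$, comparison of the sum with an integral gives

$$\frac1n\sum_{t\le n}\psi\big(\ln(n/t)\big)\le\int_0^\infty\psi(\sigma)e^{-\sigma}d\sigma.\tag{7}$$

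For $B=160$ and a sufficiently small $\beta\in(0,1)$, we have

$$\int_{B/8}^\infty(6B+16\sigma)^2e^{-\sigma}d\sigma\le\frac1{100},\qquad\int_0^\infty(e^{\beta\sigma}-1)(4B+16\sigma)^2e^{-\sigma}d\sigma\le\frac12 .\tag{8}$$

The first integral equals $e^{-20}(1280^2+32\cdot1280+512)<0.004$. The second tends to zero with $\beta$, by dominated convergence.

For $\kappa>0$, put $\gamma'_t=\min\{\gamma_t,\kappa\}$ and $\delta_n=\max_{t\le n}\gamma'_t\,(t/n)^\beta$. Then $\delta_n$ is non-increasing, $n^\beta\delta_n$ is non-decreasing, and $\delta_n\ge\gamma_n$ for large $n$. Since $\gamma'_tt^\beta\le\sum_{j\le t}\gamma'_jj^{\beta-1}$,

$$\Sigma:=\sum_n\frac{\delta_n}{n}\le\sum_j\gamma'_jj^{\beta-1}\sum_{n\ge j}n^{-1-\beta}\le\Big(1+\frac1\beta\Big)\sum_j\frac{\gamma'_j}{j}.$$

The right-hand side tends to zero with $\kappa$. Fix $\kappa$ so that $(128B+16B^2)\Sigma\le\eta$.

**The opponent's rule.** Start with $s_1=1$, $\omega_1=0$ and $f_1(\xi)=-\delta_1\xi^2$. The center $\omega_t$ of the window and the parabola $f_t$ evolve by

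$$\omega_{t+1}=\omega_t+16s_{t+1}\ln\frac{t+1}{t},\qquad f_{t+1}(\xi)=f_t(\xi)+(\delta_t-\delta_{t+1})(\xi-\omega_t)^2 .$$

Thus $f_t$ has leading coefficient $-\delta_t$, and $f_t\le f_{t+1}$. Also, $|\omega_n-\omega_t|\le16\ln(n/t)$ for $t\le n$.

For $a\in\mathbb Z_{8B}$, let $X_t(a)$ be the integer in $[\omega_t-4B,\omega_t+4B)$ that is congruent to $a$. Let $X_t(\circ)=\omega_t-4B$. The opponent plays

$$x_t(a)=X_t(a)-\omega_t,\qquad y_t(a)=f_t(X_t(a))-f_t(\omega_t).$$

Let $\bar X_n=\bar x_n+\bar\omega_n$ be the agent's average of $X_t$, and let $\ell_n=\bar X_n-\omega_n$. The opponent sets $s_{n+1}=-s_n$ if $s_n\ell_n\ge B/2$, and $s_{n+1}=s_n$ otherwise.

These heights are admissible. Indeed,

$$f'_{t+1}(\omega_{t+1})=f'_t(\omega_t)-2\delta_{t+1}(\omega_{t+1}-\omega_t),$$

so $|f'_t(\omega_t)|\le32\Sigma$. Hence $|y_t(a)|\le128B\Sigma+16B^2\delta_1\le\eta$.

**Proof of (i).** By (7), $|\bar x_n-\ell_n|=|\omega_n-\bar\omega_n|\le16$. Hence $\ell_n$ is bounded. The updates of $\bar X_n$ and $\omega_n$ then give $\ell_n-\ell_{n-1}=O(1/n)$. The rule for the signs gives $s_n\ell_{n-1}<B/2$, whether or not $n-1$ is a turn. Therefore $s_n\ell_n\le B/2+1$ for large $n$. At a turn we also have $s_n\ell_n\ge B/2$. Both claims follow.

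**Proof of (ii).** Put $\xi'=\xi+\bar\omega_n$, and let $i_0$ be an integer nearest to $\xi'$. Each $i\in\{i_0-1,i_0+1\}$ satisfies $|i-\omega_n|\le B+19<2B$. Let $a$ be the action congruent to $i$, and write $\sigma=\ln(n/t)$. If $\sigma\le B/8$, then $|i-\omega_t|<4B$, and so $X_t(a)=i$. In all cases $|X_t(a)-i|\le6B+16\sigma$. By (7) and (8),

$$\frac1n\sum_{t\le n}(X_t(a)-i)^2\le\frac1{100}.\tag{9}$$

The averages of $X_t$ under these two actions are thus within $0.1$ of $i_0-1$ and $i_0+1$, so they lie on opposite sides of $\xi'$. Some mixture $p$ of the two has average $\xi'$, which means that $\bar x_n(p)=\xi$.

**Proof of (iii).** Let $p$ be the mixture just constructed for $\xi=\bar x_n$, so that $\xi'=\bar X_n$. We compare the averages of $f_t(X_t(a))$ under $p$ and under the agent's play. Their difference is $\bar y_n(p)-\bar y_n$.

Consider first $t$ uniform on $\{1,\dots,n\}$ and $a\sim p$. By (9), the second moment of $X_t(a)$ about $i_0$ is at most $1.1^2$, and hence so is its variance. Moreover, with $\sigma=\ln(n/t)$,

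$$f_n(X_t(a))-f_t(X_t(a))=\sum_{j=t}^{n-1}(\delta_j-\delta_{j+1})(X_t(a)-\omega_j)^2\le\delta_n(e^{\beta\sigma}-1)(4B+16\sigma)^2 .$$

By (7) and (8), the average of $f_t(X_t(a))$ under $p$ is at least

$$f_n(\bar X_n)-1.21\,\delta_n-0.5\,\delta_n\ge f_n(\bar X_n)-2\delta_n.\tag{10}$$

We next bound the agent's variance from below. Let $j\in[n/2,n]$ be a turn, and put $s=s_j$, so that $s\ell_j\ge B/2$. There are two cases.

- If $[j/2,j)$ contains no turn, take $k=\lceil j/2\rceil$. Then $s\ell_k<B/2$, and $s(\omega_j-\omega_k)=16\ln(j/k)\ge8$ for large $n$.
- Otherwise, let $k$ be the last turn in $[j/2,j)$. Then $s\ell_k\le-B/2$ and $s(\omega_j-\omega_k)\ge0$.

In both cases $s(\bar X_j-\bar X_k)\ge8$. Hence some $i\in\{j,k\}$ satisfies $|\bar X_i-\bar X_n|\ge4$, and $i\ge n/4$. By Jensen's inequality over the first $i$ stages,

$$\frac1n\sum_{t\le n}\sum_ap_t(a)\big(X_t(a)-\bar X_n\big)^2\ge\frac in\big(\bar X_i-\bar X_n\big)^2\ge4 .$$

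Since $f_t\le f_n$, the agent's average of $f_t(X_t(a))$ is at most $f_n(\bar X_n)-4\delta_n$. Together with (10), this gives $\bar y_n(p)-\bar y_n\ge2\delta_n\ge\gamma_n$ for large $n$. ∎
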